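\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bp}{\noindent{\it Proof.}\ }
\newcommand{\ep}{\hfill$\Box$}

\begin{document}
\sloppy

\title{The Value of the Crowd in Cluster-Aided\\ Mobility Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster-aided predictor uses the trajectories of a whole population to guess where one of its members will go next. Jeong, Leconte and Proutiere evaluated such predictors in two settings: the trajectories of the other users are known either up to the present, or in full. We ask what a crowd of a given size is worth, and how much is lost by not seeing its future. Let $U$ users make $n$ moves among $L$ locations, following Markov kernels drawn from an unknown prior with at most $k$ atoms. No mixing or separation is assumed. For $n\ge L\ge 8+4\log_2k$, we show that the minimax number of mistakes per user, in excess of those of the Bayesian predictor that knows the prior, is of order
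\[
L+\sqrt{nL\min\{1,k/U\}}+\sqrt{n\min\{\log k,\,kL^2/U\}}
\]
in the first setting. In the second, the term $L$ disappears. The upper and lower bounds agree up to universal constants when $U\log k\le kL^2$, and up to a factor $\sqrt{\log(2nU)}$ otherwise. The rate has a plateau, along which the population can be multiplied by $L$ for no more than a constant-factor gain. It also has a floor. With an infinite crowd and an arbitrary prior, the minimax total excess is $L-O(\log L)$ for every horizon $n\ge L$, although trajectories of finite length do not identify the prior.
\end{abstract}

\section{Introduction}

A mobility predictor has little to work with when a user's history is short. Jeong, Leconte and Proutiere \cite{jlp} proposed to compensate with the histories of other users. In their model, each user follows her own Markov chain, and the transition kernels are drawn from an unknown prior $\mu$, which may be clustered. Their algorithm, CAMP, learns $\mu$ with a Dirichlet process mixture, and aims at the accuracy of the Bayesian predictor that knows $\mu$.

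The experiments in \cite{jlp} compare two versions of this algorithm. CAMP sees the other users up to the present, whereas CAMP$^C$ is given their complete trajectories. The second version does better, and there is a structural reason to expect this. When all users start together, nobody has yet made the move that is to be predicted. Even an infinite population then only reveals the law of the first $t-1$ moves, and two priors can agree on this law and disagree about move $t$. Accordingly, the consistency theorem in \cite[Theorem~2]{jlp} contains an error term that need not vanish as the population grows. A predictor that runs in real time faces this error at every step.

This raises two questions. How many correct predictions are lost, in total, because the future of the crowd is hidden? And how does the accuracy depend on the size of the crowd? We answer both for the cumulative accuracy used in \cite{jlp}. Our results are as follows.

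\begin{itemize}
\item We show that the future of an infinite crowd is worth at most one correct prediction per distinct location visited. This holds for every prior and every horizon. In the worst case, it is worth at least $L-2-\log L$ predictions, where $L$ is the number of locations.
\item For $U$ users in $k$ clusters, we determine the minimax regret in both settings, jointly in $U$, $k$, $L$ and the horizon. The result is sharp up to universal constants when $U\log k\le kL^2$, and up to the square root of a logarithm for larger populations. The predictor that attains it does not know $k$.
\item We find that the benefit of additional users comes in two separate stages. The regret decreases until there are about $L/\log k$ users per cluster. It then keeps the same order until there are about $L^2/\log k$, and only afterwards can it decrease again.
\end{itemize}

\section{Related work}

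Prediction from a single trajectory is well understood, both for the number of mistakes \cite{fmg} and for the logarithmic loss \cite{hjw}. Bondaschi and Gastpar \cite{bg1,bg2} study the logarithmic loss when complete training sequences from the same source are available, which in our terms is the setting of CAMP$^C$ with one cluster. Work on mixtures of Markov chains has mostly concerned the recovery of the kernels or of the clusters \cite{gkv,ktt,mw,ljpy}. Recovery requires non-degeneracy or separation conditions, and these are often combined with mixing conditions. We impose none of them. We are not aware of an earlier minimax rate for cumulative accuracy in the model of \cite{jlp}.

The closest upper bound is that of Abernethy, Bartlett and Rakhlin \cite{abr}, for tasks that share a few experts and are served one at a time. Applied to our problem, it gives a regret per user of order $\sqrt{nkL\log L/U}+\sqrt{n\log k}$, provided that each move is revealed before the next user is served. This does not vanish as $U$ grows, and does not cover users who move together. Simultaneous moves amount to a feedback delay of order $U$, which for arbitrary sequences multiplies the regret by $\sqrt U$ \cite{wo} and cancels the benefit of pooling. Joulani, Gy\"orgy and Szepesv\'ari \cite{jgs} showed that delays have only an additive cost in stochastic problems, by keeping a queue of observations for each action. Our replay rule is in the same spirit. It stores a prediction for each user and location, and does not require the predictor to have converged. Simultaneous users with latent types also appear in collaborative filtering, where Bresler and Karzand \cite{bk} found several regimes of regret in a different model.

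The ingredients of our predictor are known: online gradient ascent \cite{zink}, exponential weights with one learning rate per expert \cite{gse}, and the prior-mass bound for Bayesian mixtures \cite{yb}. The lower bounds use the information-percolation inequality of Abbe and Boix-Adser\`a \cite{ab} and Polyanskiy and Wu \cite{pw}. They exploit a fact familiar from Gaussian mixtures \cite{ndaoud}: in high dimension, clusters that are easy to tell apart when the parameters are known can be impossible to find from unlabelled data.

\section{Models and Objectives}

We use the mobility model of \cite{jlp}, and let the users move in synchronous rounds. Logarithms are natural unless a base is shown.

\subsection{Mobility Model}

There are $L\ge3$ locations and $U\ge1$ users. Consecutive locations on a trajectory differ, so we let $\Theta$ be the set of $L\times L$ stochastic matrices with zero diagonal. Row $i$ of $\theta\in\Theta$ is written $\theta_i$. The kernels $\theta^1,\ldots,\theta^U$ are drawn independently from a prior $\mu$ on $\Theta$. Given the kernels, the trajectories $X^u=(X^u_0,\ldots,X^u_n)$ are independent Markov chains, with arbitrary fixed initial locations. The population has {\it $k$ clusters} if $\mu$ has at most $k$ atoms. The chains may be periodic or reducible, and the atoms may be arbitrarily close or light.

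\subsection{Available Data}

For each user $u$ and move $t\in\{1,\ldots,n\}$, a predictor $q$ produces a distribution $q^u_t$ on the locations, from which its guess for $X^u_t$ is drawn. It may always use $X^u_0,\ldots,X^u_{t-1}$. We distinguish three kinds of predictors by what they see of each other user $v$:
\begin{itemize}
\item a {\it simultaneous} predictor, like CAMP, sees $X^v_0,\ldots,X^v_{t-1}$;
\item a {\it look-ahead} predictor sees $X^v_0,\ldots,X^v_t$;
\item a {\it complete} predictor, like CAMP$^C$, sees $X^v_0,\ldots,X^v_n$.
\end{itemize}
Each class is contained in the next. The second is only an intermediate tool.

\subsection{Regret}

The conditional law of $X^u_t$ given the past of user $u$ is
\[
p^u_t(j)=\EE\big[\theta^u_{X^u_{t-1},j}\,\big|\,X^u_0,\ldots,X^u_{t-1}\big].
\]
The Bayesian predictor with prior $\mu$, which is the benchmark of \cite{jlp}, guesses a maximizer of $p^u_t$. The {\it regret} of $q$ is its expected number of additional mistakes per user:
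\begin{equation}\label{eq:regret}
R(q,\mu)=\frac1U\sum_{u=1}^U\sum_{t=1}^n\EE\Big[\max_jp^u_t(j)-q^u_t(X^u_t)\Big].
\end{equation}
Thus $R/n$ is the expected shortfall in the cumulative accuracy ratio (CAPR) of \cite{jlp}. For fixed $\mu$ the users are independent, so every term in \eqref{eq:regret} is nonnegative, even for a complete predictor.

We write $R^S_k$ and $R^C_k$ for $\inf_q\sup R(q,\mu)$, where the infimum is over simultaneous and complete predictors, respectively. The supremum is over initial locations and priors with at most $k$ atoms. The value $k=\infty$ stands for all priors.

\section{Pooling and Replaying Predictions}

We first build a look-ahead predictor, POOL. We then turn it into a simultaneous predictor, POOL-R.

\subsection{The Look-ahead Predictor}

POOL processes the $T=nU$ moves one at a time, by increasing $t$ and, within a round, by increasing $u$. The {\it score} of a distribution on a move is the mass it gives to the actual destination. POOL combines experts of two types.

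\subsubsection{The Bayesian expert} Let $g$ be the Dirichlet process with concentration $1$ and uniform base distribution on $\Theta$. These are the initial parameters of CAMP. The expert treats $\mu$ as a sample from $g$, conditions on all moves processed so far, and guesses the most likely destination. It receives the weight $w_0=1/2$.

\subsubsection{The partition experts} There is one expert for each partition $\pi$ of the users. For each block of $\pi$ and each location $i$, it keeps a distribution on the locations, initially uniform. It outputs this distribution whenever a user of the block leaves $i$. After the $s$-th such departure, it adds $s^{-1/2}$ to the coordinate of the destination, and takes the Euclidean projection onto the simplex. A partition with $b$ blocks receives the weight $w_\pi=2^{-b-1}/S(U,b)$, where $S(U,b)$ is the number of such partitions.

Algorithm~\ref{alg} describes how the experts are combined.

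\subsection{Replay}

The {\it replay} $\tilde q$ of a look-ahead predictor $q$ is defined as follows. Suppose that user $u$ is about to make move $t$ from location $i$. If she has left $i$ before, most recently in move $s<t$, then $\tilde q^u_t=q^u_s$. Otherwise $\tilde q^u_t$ is uniform. The distribution $q^u_s$ could not be computed in time for move $s$, but it can be computed once round $s$ is over. Hence $\tilde q$ is simultaneous. POOL-R is the replay of POOL.

\begin{algorithm}[t]
\caption{POOL and POOL-R}\label{alg}
{\bf Initialization.} Set $h=0$. For each expert $e$, set $A_e=0$ and $\beta_e=\sqrt{2\log(1/w_e)/T}$. For each user $u$ and location $i$, let $\mathrm{mem}(u,i)$ be uniform.

{\bf In round} $t=1,\ldots,n$:
\begin{enumerate}
\item POOL-R outputs $\tilde q^u_t=\mathrm{mem}(u,X^u_{t-1})$ for all $u$.
\item All users move. Then, for $u=1,\ldots,U$:
\begin{enumerate}
\item POOL outputs the average $q^u_t$ of the experts' distributions, with weights proportional to
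$w_e\tanh(\beta_e)\exp(\beta_eA_e)/\cosh^h(\beta_e)$;
\item set $\mathrm{mem}(u,X^u_{t-1})=q^u_t$;
\item add to each $A_e$ the score of $e$ minus $q^u_t(X^u_t)$, reveal $X^u_t$ to the experts, and increase $h$ by one.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Let $D(\mu)\le L$ be the expected number of distinct locations among $X^u_0,\ldots,X^u_{n-1}$, averaged over the users.

\begin{lemma}\label{lem:replay}
For every look-ahead predictor $q$ and every prior $\mu$,
\[
R(\tilde q,\mu)\le R(q,\mu)+D(\mu).
\]
\end{lemma}
\bp See the Appendix. \ep

The posterior distribution of $\theta^u$ may change completely between two visits to $i$, but the row $\theta^u_i$ does not. A stored prediction is therefore as good at the next visit as it would have been when it was due. Only the last prediction stored at each location is wasted.

\section{Minimax Regret}

Our bounds are expressed through
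\begin{align*}
\rho&=\sqrt{nL\min\Big\{1,\frac kU\Big\}}+\sqrt{n\min\Big\{\log k,\frac{kL^2}U\Big\}}.
\end{align*}
We write $\rho^+$ for the same expression with $kL^2/U$ replaced by $kL^2\log(2nU)/U$.

\begin{theorem}\label{thm:upper}
For all $n,U,k\ge1$ and every prior $\mu$ with at most $k$ atoms,
\[
R(\mathrm{POOL},\mu)\le3\rho^+,\quad R(\text{POOL-R},\mu)\le D(\mu)+3\rho^+.
\]
For an arbitrary prior, both bounds hold with $\sqrt{nL}$ in place of $\rho^+$.
\end{theorem}
\bp See the Appendix. \ep

\begin{theorem}\label{thm:lower}
(i) For all $U,k\ge1$ and $n\ge L$,
\[
R^S_k\ge L-2-\log L.
\]
(ii) There is a universal constant $c_0>0$ such that, for all $U,k\ge1$ and $n\ge L\ge8+4\log_2k$,
\[
R^S_k\ge R^C_k\ge c_0\rho.
\]
\end{theorem}
\bp See the Appendix. \ep

Under the assumptions of (ii), we obtain, for a universal $c>0$,
\[
c\rho\le R^C_k\le3\rho^+,\qquad c(L+\rho)\le R^S_k\le L+3\rho^+.
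\]
Here $\rho^+=\rho$ if $U\log k\le kL^2$, and $\rho^+\le\rho\sqrt{\log(2nU)}$ in all cases.

\subsection{The Floor}

\begin{corollary}\label{cor}
Fix $n\ge L$. As $U\to\infty$, uniformly over all priors and initial locations,
\[
R(\text{POOL-R},\mu)\le D(\mu)+o(1).
\]
Moreover, $R^C_\infty\to0$ and $L-2-\log L\le R^S_\infty\le L+o(1)$.
\end{corollary}
\bp See the Appendix. \ep

The corollary bounds the total cost of the identification problem described in the introduction. That problem can recur at every move, yet its cost does not grow with the horizon. To first order in $L$, the worst case is already attained by a single cluster.

\subsection{The Plateau}

\begin{table}[t]
\centering
\caption{Order of $\rho$ with $V=U/k$ users per cluster, for $k\ge2$ and $\log k\le L$. Simultaneous predictors pay an additional $L$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}\hline
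Users per cluster & Order of $\rho$\\ \hline\hline
$V\le1$ & $\sqrt{nL}$\\ \hline
$1\le V\le L/\log k$ & $\sqrt{nL/V}$\\ \hline
$L/\log k\le V\le L^2/\log k$ & $\sqrt{n\log k}$\\ \hline
$V\ge L^2/\log k$ & $L\sqrt{n/V}$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the regimes. The bounds match up to constants in the first three, so the plateau in the third row is not an artefact of the analysis.

The crowd provides two kinds of information. It first shows the most likely destination from each location in each cluster, which involves about $kL$ parameters. The Bayesian predictor, however, also recognizes the cluster of a user from moves that are too unlikely ever to be worth predicting. Imitating this involves about $kL^2$ parameters. On the plateau, the first task is no longer the bottleneck and the second is still out of reach.

One consequence is an abrupt change in the population needed to reach the floor. If $n\log k\le L^2$, then $n/L$ users per cluster give $R^S_k\le7L$. If $n\log k>(7L/c_0)^2$, the same guarantee requires at least $(c_0/7)^2n$ users per cluster. Lengthening the horizon by a constant factor can thus multiply the required population by a factor of order $L$.

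The proofs also cover the stronger benchmark that knows $\theta^u$ itself. Under the assumptions of Theorem~\ref{thm:lower}(ii), the minimax regret of simultaneous predictors against this benchmark is
\begin{equation}\label{eq:genie}
L+\sqrt{nL\min\{1,k/U\}}+\sqrt{n\log k}
\end{equation}
up to universal constants, for every $U$ (see the end of the Appendix). Until the plateau ends, it is therefore as hard to compete with a predictor that knows the prior as with one that knows every user's kernel.

\section{Concluding Remarks}

We have determined how the cumulative accuracy of cluster-aided prediction depends on the size of the population, and have shown that not seeing the future of a large population costs about one mistake per location in the worst case.

Three questions remain. The bounds differ by up to $\sqrt{\log(2nU)}$ beyond the plateau. POOL enumerates partitions, and we do not know whether its regret can be achieved in polynomial time. Finally, we have not analyzed CAMP as implemented in \cite{jlp}. Lemma~\ref{lem:replay} and inequality \eqref{eq:bayes} below show that the exact posterior with CAMP's initial parameters, once replayed, satisfies the first bound of Corollary~\ref{cor} on its own. We do not know whether it does so without replay.

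\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:replay}}

Fix $u$. Given $\theta^u$, the past of user $u$ and all other trajectories, $X^u_t$ has law $\theta^u_{X^u_{t-1}}$. Hence
\[
\EE\big[q^u_t(X^u_t)-\tilde q^u_t(X^u_t)\big]=\EE\big\langle q^u_t-\tilde q^u_t,\ \theta^u_{X^u_{t-1}}\big\rangle.
\]
We sum the inner products along a realization. Let $t_1<\cdots<t_m$ be the moves in which $u$ leaves a given location $i$, with $m\ge1$. Since $\tilde q^u_{t_{a+1}}=q^u_{t_a}$,
\[
\sum_{a=1}^m\big\langle q^u_{t_a}-\tilde q^u_{t_a},\theta^u_i\big\rangle=\big\langle q^u_{t_m}-\tilde q^u_{t_1},\theta^u_i\big\rangle\le1.
\]
Sum over the locations that $u$ leaves at least once, take expectations, and average over $u$. \ep

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:replay}, it suffices to treat POOL.

\subsubsection{Aggregation} Consider
\[
\Phi=\sum_ew_e\exp(\beta_eA_e)/\cosh^h(\beta_e),
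\]
which is initially at most $1$. Let $r_e\in[-1,1]$ be the increment of $A_e$ on a move. By convexity, $\exp(\beta r)\le\cosh\beta+r\sinh\beta$. So the increment of $\Phi$ is at most
\[
\sum_er_e\,w_e\tanh(\beta_e)\exp(\beta_eA_e)/\cosh^h(\beta_e),
\]
which is zero by the choice of $q^u_t$. Thus $\Phi\le1$ after all $T$ moves. As $\log\cosh\beta\le\beta^2/2$, on every realization and for every expert,
\begin{equation}\label{eq:agg}
A_e\le\frac{\log(1/w_e)}{\beta_e}+\frac{T\beta_e}2=\sqrt{2T\log(1/w_e)}.
\end{equation}

\subsubsection{The partition experts} Call {\it informed} the predictor that knows $\theta^u$ and guesses the first maximizer of the current row. Its expected score is at least that of the Bayesian predictor.

We use \cite[Theorem~1]{zink}: over $s$ steps, projected gradient ascent with step sizes $1,2^{-1/2},3^{-1/2},\ldots$ on a convex set of diameter $\delta$, for linear gains with gradients of norm at most $1$, scores at least as much as any fixed point minus $(\delta^2/2+1)\sqrt s$. For the simplex, this loss is $2\sqrt s$.

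Let $\pi$ be a partition with $b$ blocks, on each of which $\theta^u$ is constant. The informed guess is constant for each pair of a block and a location. There are $bL$ such pairs, and they share $T$ moves. By the Cauchy--Schwarz inequality, expert $\pi$ scores at least as much as the informed predictor minus $2\sqrt{bLT}$. Also,
\[
\log(1/w_\pi)\le2b\log2+\log S(U,b),
\]
and $4\log2\le L$. By \eqref{eq:agg}, the score of POOL per user falls short of that of the informed predictor by at most
\begin{equation}\label{eq:part}
3\sqrt{nLb/U}+\sqrt{2n\log S(U,b)/U}.
\end{equation}
This holds on every realization, so $\pi$ may depend on the kernels.

The partition into singletons has $b=U$ and $S(U,U)=1$, which gives the bound $3\sqrt{nL}$ for every prior. If $\mu$ has at most $k$ atoms, group the users by their kernels. Then $b\le\min\{k,U\}$ and $S(U,b)\le b^U$, so the regret of POOL is at most
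\begin{equation}\label{eq:first}
3\sqrt{nL\min\{1,k/U\}}+\sqrt{2n\log\min\{k,U\}}.
\end{equation}
If $k>U$, this is already at most $3\rho^+$. Assume from now on that $k\le U$.

\subsubsection{The Bayesian expert} Write $\mu=\sum_{c=1}^ka_c\delta_{\bar\theta^c}$, allowing zero weights. Let $P_\nu$ be the joint law of the $U$ trajectories under a prior $\nu$, and let $Q=\int P_\nu\,g(d\nu)$.

By the stick-breaking representation \cite{seth}, a sample from $g$ is $\nu=\sum_{c\ge1}v_c\delta_{\vartheta^c}$. The $\vartheta^c$ are uniform on $\Theta$, the ratios $v_c/(1-v_1-\cdots-v_{c-1})$ are uniform on $[0,1]$, and all these variables are independent. In particular, $(v_1,\ldots,v_k)$ has density at least $1$ on $\{v\ge0:\sum_{c\le k}v_c\le1\}$. Consider the event that for all $c\le k$,
\[
v_c\ge\Big(1-\frac1{2U}\Big)a_c,\qquad\vartheta^c\ge\Big(1-\frac1{2nU}\Big)\bar\theta^c,
\]
the second inequality being entrywise. The weights, and each row of each kernel, are then confined to a scaled copy of their simplex. So the event has probability at least
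\[
\frac{(2U)^{-k}}{k!}(2nU)^{-kL(L-2)}\ge(2nU)^{-2k-kL(L-2)}.
\]
On this event, the probability of each individual trajectory is at least $(1-\frac1{2U})^2$ times its probability under $\mu$. Hence $P_\nu\ge P_\mu/4$ pointwise. Since $L\ge3$, it follows that
\[
\KL(P_\mu\|Q)\le kL^2\log(2nU).
\]

Given the moves processed before $(t,u)$, the law of $X^u_t$ is $p^u_t$ under $P_\mu$. Call it $\hat p^u_t$ under $Q$. The expert guesses a maximizer of $\hat p^u_t$, so its conditional regret on this move is at most
\[
\|p^u_t-\hat p^u_t\|_1\le\sqrt{2\KL(p^u_t\|\hat p^u_t)}.
\]
By the chain rule, the expectations of these $T$ divergences add up to $\KL(P_\mu\|Q)$. By the Cauchy--Schwarz inequality, the regret of the expert is at most
\begin{equation}\label{eq:bayes}
\sqrt{2nkL^2\log(2nU)/U}.
\end{equation}
By \eqref{eq:agg}, the regret of POOL exceeds this by at most $\sqrt{2n(\log2)/U}\le\sqrt{nLk/U}$. Taking the smaller of this bound and \eqref{eq:first} gives $3\rho^+$. \ep

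\subsection{Proof of Theorem~\ref{thm:lower}}

In each construction, all users start at the same location and $\mu$ is drawn at random. A lower bound on the average regret is a lower bound on the worst case.

For (i), order the other $L-1$ locations uniformly at random, and let $\mu$ be the point mass at the deterministic kernel that follows the resulting cycle. The Bayesian predictor makes no mistake. All users have the same trajectory. Before move $t\le L-1$, given the data of a simultaneous predictor, the destination is uniform among the $L-t$ unvisited locations. The regret is therefore at least
\[
\sum_{t=1}^{L-1}\Big(1-\frac1{L-t}\Big)\ge L-2-\log L.
\]

For (ii), we need the following inequality from \cite{ab,pw}. We include its short proof. A {\it sign} is a random variable with values in $\{-1,1\}$.

\begin{lemma}\label{lem:perc}
Consider a finite multigraph with a root $o$. Let $s_o=1$, and let the other vertices carry independent uniform signs $s_a$. For each edge $e=\{a,b\}$ we observe a sign $Y_e$ with conditional mean $\eta_es_as_b$, independently given $s$. Declare each edge $e$ open with probability $\eta_e^2$, independently. Then for every vertex $v$, $\EE\big[\EE[s_v|Y]^2\big]$ is at most the probability that an open path joins $v$ to $o$.
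\end{lemma}
\bp
Replace the observations one at a time. The replacement for $Y_e$ reveals $s_as_b$ if $e$ is open, and is blank otherwise. Condition on all the other current observations. Let $z$ be the mean of $s_as_b$, and $\kappa$ its covariance with $s_v$. If $z^2=1$, neither observation is informative. Otherwise, observing the binary variable $Y_e$ increases the expected square of the conditional mean of $s_v$ by
\[
\frac{\mathrm{Cov}(s_v,Y_e)^2}{\mathrm{Var}(Y_e)}=\frac{\eta_e^2\kappa^2}{1-\eta_e^2z^2}.
\]
The replacement increases it by $\eta_e^2\kappa^2/(1-z^2)$, which is no smaller. After all replacements, $s_v$ is known if $v$ is joined to $o$. If it is not, flipping the open component of $v$ shows that the conditional mean is zero.
\ep

\subsubsection{A family of chains} Put
\[
\ell=\lfloor\log_2k\rfloor,\quad m=\lfloor L/8\rfloor,\quad d=m^2,\quad N=2\Big\lfloor\frac{n-\ell}8\Big\rfloor.
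\]
The assumptions give $m\ge L/16$, $N\ge n/11$, $m\le2N$, $\ell+4N\le n$ and $3+2\ell+4m\le L$. We write $[m]=\{1,\ldots,m\}$.

Each cluster belongs to a {\it group} $\gamma\in\{0,1\}^{\ell'}$, where $\ell'\le\ell$. From the start, a user crosses $\ell'$ layers of two locations each, along the deterministic path that spells $\gamma$. Her group is thus visible. She then repeats the following {\it tour} of four moves, through four disjoint sets of further locations.
\begin{enumerate}
\item She goes to a uniform location $b$ in a copy of $[m]$.
\item She goes to $(b',z)\in[m]\times\{-1,1\}$ with probability $(1+\eta z\tau_{(b,b')})/(2m)$.
\item She goes to a uniform location $a$ in a copy of $[r]$, where $r\le m$.
\item She goes to $y\in\{-1,1\}$ with probability $(1+\epsilon y\sigma_a)/2$.
\end{enumerate}
The numbers $\eta,\epsilon\in[0,1]$ and $r$ are common to all clusters. The sign vectors $\tau\in\{-1,1\}^{[m]^2}$ and $\sigma\in\{-1,1\}^r$ depend on the cluster. Rows that the cluster never uses are filled in arbitrarily. This defines a kernel in $\Theta$, and every user completes at least $N$ tours. The horizon may contain up to seven moves after tour $N$, hence at most $N+2\le2N$ tours, counting an incomplete one.

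Given the cluster, the tours are independent and identically distributed. The first two moves of a tour give a {\it hint}: a uniform feature $f=(b,b')$ among $d$ possibilities, and a sign $z$ of mean $\eta\tau_f$. The last two give a {\it test}: a uniform $a\in[r]$, and a sign $y$ of mean $\epsilon\sigma_a$.

In all cases, $\mu$ is uniform on $2^\ell\le k$ clusters. Since the terms of \eqref{eq:regret} are nonnegative, we may keep only the last moves of tours $N/2+1,\ldots,N$. For such a move, a prediction $q$ defines $\hat y=q(1)-q(-1)\in[-1,1]$. Its expected score is at most $\frac12+\frac\epsilon2\EE[\hat y\sigma_a]$, with equality if $q$ is supported on $\{-1,1\}$. We call $\EE[\hat y\sigma_a]$ its {\it correlation}.

Suppose that on each of these moves, some rule using only $\mu$ and the user's own past has a correlation that exceeds that of every complete predictor by $\zeta$. The Bayesian predictor does at least as well as this rule, so
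\begin{equation}\label{eq:gap}
R^C_k\ge N\epsilon\zeta/4.
\end{equation}

\subsubsection{Unknown destinations} Take $G=2^\ell$ groups of one cluster each, $r=m$ and $\eta=0$. Let the signs $\sigma_{\gamma,a}$ be independent and uniform, and put
\[
\epsilon^2=\frac m{8N(1+U/G)}\le1.
\]
A rule that knows $\mu$ reads the group and has correlation $1$.

Consider a test at $a$ of a user in group $\gamma$. The expected number of other tests at $a$ in that group, by any user, is at most $2N(1+U/G)/m$. Condition on all groups and test locations, and apply Lemma~\ref{lem:perc}, with one edge from $(\gamma,a)$ to the root for each of these other tests. The conditional mean of $\sigma_{\gamma,a}$, given the predictor's data, has second moment at most $2N(1+U/G)\epsilon^2/m=1/4$. So the predictor has correlation at most $1/2$. By \eqref{eq:gap} with $\zeta=1/2$, and since $G\ge k/2$,
\begin{equation}\label{eq:low1}
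R^C_k\ge c_1\sqrt{nL\min\{1,k/U\}}.
\end{equation}
Here and below, $c_1,c_2,\ldots$ are universal positive constants. This proves (ii) for $k=1$, so assume $k\ge2$.

\subsubsection{Weak hints} Take $G=2^{\ell-1}$ groups, each with two clusters labelled $s\in\{-1,1\}$, and $r=1$. Draw independent uniform signs $\tau_{\gamma,f}$. Cluster $(\gamma,s)$ has test sign $\sigma_1=s$ and hint signs $s\tau_{\gamma,f}$. Put
\[
\Delta^4=\min\Big\{1,\frac{Gd}{8U}\Big\},\quad\eta=\frac\Delta{\sqrt N},\quad\epsilon=\frac\Delta{24\sqrt N}.
\]

A rule that knows $\mu$ can form the sum $\Sigma$ of $z\tau_{\gamma,f}$ over the first $M=N/2$ hints. Given $s$, these are independent signs of mean $\eta s$. The choice $\hat y=\sin(\Sigma/\sqrt M)$ has correlation
\[
\mathrm{Im}\,\big(\cos(M^{-1/2})+\mathrm i\,\eta\sin(M^{-1/2})\big)^M.
\]
This power has modulus at least $(1-\frac1{2M})^M\ge\frac12$. Its argument is $M\arctan(\eta\tan(M^{-1/2}))$, which lies between $\frac\pi4\eta\sqrt M$ and $\tan(1)\,\eta\sqrt M<\frac\pi2$. The correlation is thus at least $\eta\sqrt M/4\ge\Delta/6$.

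To bound the correlation of a complete predictor for user $u$, condition on all groups and features. Form a multigraph on the root, the users (with their labels as signs), and the pairs $(\gamma,f)$ (with signs $\tau_{\gamma,f}$). A test is an edge of strength $\epsilon$ from a user to the root. A hint is an edge of strength $\eta$ from a user to a pair. We include all edges, which can only increase the second moment of the conditional mean of $u$'s label.

A self-avoiding path from $u$ to the root has the form
\[
u=u_0,\ (\gamma,f_1),\ u_1,\ \ldots,\ (\gamma,f_h),\ u_h,\ o,
\]
where $\gamma$ is the group of $u$ and $h\ge0$. We count open paths in expectation, now also averaging over groups and features. There are at most $(Ud)^h$ choices of users and features. The $h$ new users all belong to $\gamma$ with probability $G^{-h}$. Each of the first $2h$ edges can be any of at most $2N$ hints of its user. The hints on a path are distinct, and each independently has the required feature and is open with probability $\eta^2/d$. The last edge can be any of at most $2N$ tests. Hence the expected number of open paths is at most
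\[
2N\epsilon^2\sum_{h\ge0}\Big(\frac{4U\Delta^4}{Gd}\Big)^h\le4N\epsilon^2=\Big(\frac\Delta{12}\Big)^2.
\]
By Lemma~\ref{lem:perc}, the predictor has correlation at most $\Delta/12$. Inequality \eqref{eq:gap} with $\zeta=\Delta/12$ gives
\begin{equation}\label{eq:low2}
R^C_k\ge\frac{\sqrt N\Delta^2}{1152}\ge c_2\sqrt{n\min\{1,kL^2/U\}}.
\end{equation}

\subsubsection{Strong hints} Let $r\ge1$ be an integer such that
\begin{equation}\label{eq:r}
r\le\min\Big\{\ell,\ m,\ \frac N{64},\ \frac d{32},\ \frac{2^\ell d}{2^{18}U}\Big\}.
\end{equation}
Take $2^{\ell-r}$ groups, each with $2^r$ clusters labelled $s\in\{-1,1\}^r$. Cluster $(\gamma,s)$ has test signs $\sigma=s$. All hint signs $\tau_{\gamma,s,f}$ are independent and uniform. Put
\[
\eta^2=64r/N,\qquad\epsilon^2=r/(32N).
\]

A rule that knows $\mu$ can choose the label $\hat s$ that maximizes the sum of $z\tau_{\gamma,\hat s,f}$ over the first $N/2$ hints, and answer $\hat y=\hat s_a$. Suppose that the hint signs of a wrong label differ from the true ones on a fraction $\phi$ of the features. By Chernoff's bound, its sum is at least that of the true label with probability at most
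\[
\big(1-\phi+\phi\sqrt{1-\eta^2}\big)^{N/2}\le e^{-\phi\eta^2N/4}=e^{-16\phi r}.
\]
By Hoeffding's inequality, $\phi<1/4$ has probability at most $e^{-d/8}\le e^{-4r}$. So $\hat s\ne s$ with probability at most $2^{r+1}e^{-4r}<1/8$, and the correlation is at least $3/4$.

Now consider a complete predictor, at a given test of user $u$, whose cluster is $(\gamma,s)$. Let $Z$ consist of $\gamma$ and of the trajectories {\it and clusters} of all other users. Let $W$ consist of the hints and tests of $u$ that precede this test. The predictor's data are a function of $(Z,W,a)$, and the test location $a$ is independent of $(Z,W,s)$.

Given $Z$, the label $s$ is uniform and independent of the hint signs. These signs are conditionally independent, with means $\bar\tau_{\gamma,s,f}$. On average, the other users supply at most $2NU/(2^\ell d)$ hints on each of them. By Lemma~\ref{lem:perc},
\begin{equation}\label{eq:taubar}
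\EE\big[\bar\tau_{\gamma,s,f}^2\big]\le2NU\eta^2/(2^\ell d).
\end{equation}

Let $P_0$ be the law that $W$ would have if the test outcomes were fair and the hints were generated from a fresh uniform sign vector. The conditional mutual information satisfies
\[
I(s;W|Z)\le\EE\,\KL(P_{W|s,Z}\|P_0).
\]
Features and test locations have the same law on both sides. Given these, both laws are products over the tests and over the distinct features. We bound the divergence of each factor by its $\chi^2$-divergence.

A test contributes at most $\epsilon^2$. Suppose that feature $f$ occurs $n_f$ times in $W$. The density of the corresponding outcomes with respect to $P_0$ is $1+\bar\tau_{\gamma,s,f}H_f$, where $H_f$ is the conditional mean under $P_0$ of the fresh sign given these outcomes. By Lemma~\ref{lem:perc}, $H_f$ has second moment at most $n_f\eta^2$ under $P_0$. So this feature contributes at most $\bar\tau_{\gamma,s,f}^2\,n_f\eta^2$.

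The counts $n_f$ are independent of $(Z,s)$, and $W$ contains at most $N$ hints and $N$ tests. By \eqref{eq:taubar} and \eqref{eq:r},
\[
I(s;W|Z)\le N\epsilon^2+\frac{2U(N\eta^2)^2}{2^\ell d}\le\frac r{32}+\frac r{32}=\frac r{16}.
\]
The coordinates of $s$ are independent given $Z$. Together with Pinsker's inequality, this gives
\[
\frac12\sum_{j=1}^r\EE\big[\EE[s_j|W,Z]^2\big]\le\sum_{j=1}^rI(s_j;W|Z)\le\frac r{16}.
\]
Since $a$ is uniform, the predictor has correlation at most $\sqrt{1/8}<1/2$. Inequality \eqref{eq:gap} with $\zeta=1/4$ gives
\begin{equation}\label{eq:low3}
R^C_k\ge c_3\sqrt{nr}.
\end{equation}

\subsubsection{Conclusion} Put $\lambda=\min\{\log k,kL^2/U\}$. Since $n\ge L\ge4\log_2k$, each of the five quantities in \eqref{eq:r} is at least $c_4\lambda$, for a universal $c_4\in(0,1]$. If $c_4\lambda\ge1$, apply \eqref{eq:low3} with $r=\lfloor c_4\lambda\rfloor$. Otherwise $c_4\lambda\le\min\{1,kL^2/U\}$, and we apply \eqref{eq:low2}. In both cases $R^C_k\ge c_5\sqrt{n\lambda}$. Averaging this with \eqref{eq:low1} proves (ii). \ep

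\subsection{Proofs of Corollary~\ref{cor} and of \eqref{eq:genie}}

The regret \eqref{eq:regret} depends on $\mu$ only through the probabilities of the trajectories with $n$ moves, of which there are at most $L^{n+1}$. Since $\Theta$ is compact, Carath\'eodory's theorem provides a prior with at most $k=L^{n+1}+1$ atoms that gives the same probabilities. For this fixed $k$, $\rho^+\to0$ as $U\to\infty$. By Theorem~\ref{thm:upper}, the regret of POOL tends to zero uniformly, and POOL is a complete predictor. The other claims of the corollary follow from Lemma~\ref{lem:replay} and Theorem~\ref{thm:lower}(i).

For \eqref{eq:genie}, note that \eqref{eq:part} and \eqref{eq:first} were proved against the informed predictor, and that the proof of Lemma~\ref{lem:replay} does not involve the benchmark. This gives the upper bound. The lower bounds of Theorem~\ref{thm:lower}(i) and \eqref{eq:low1} remain valid for a stronger benchmark. For $k\ge2$, use the last construction with $r=\min\{\ell,m\}$, $\eta=0$ and $\epsilon^2=r/(32N)$. Then $I(s;W|Z)\le r/32$ for every $U$, so every complete predictor has correlation at most $1/4$. The informed predictor has correlation $1$. The regret is therefore at least $3N\epsilon/16\ge c_6\sqrt{n\log k}$. \ep

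\end{document}
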